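# Near-optimal coordinate partitions of multivariate Markov chains in polynomial time via entropy factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of splitting the $d$ coordinates of a Markov chain into $k$ groups so that the product of the projected chains is closest to the original chain in Kullback–Leibler divergence. The objective is submodular when the stationary distribution is a product, but arbitrarily weak correlations can destroy this property. We show that the problem nevertheless has a randomized polynomial-time approximation scheme for every fixed $k$. The result covers every lazy single-site chain whose stationary distribution satisfies block factorization of entropy with a bounded constant, and every chain whose edge measure does so. The constant affects the running time but not the approximation ratio. At the price of an inverse-polynomial additive error, the algorithm only needs to simulate the chain and evaluate an unnormalized density. The main ingredient is an approximation scheme for partition problems with weakly submodular costs. Two hardness results show that the hypotheses cannot simply be removed.

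## 1 Introduction

Let $P$ be a transition matrix with stationary distribution $\pi$ on a finite product space with $d$ coordinates, and let $P^{(S)}$ be its projection onto a set $S$ of coordinates. A partition $\mathbf S=(S_1,\dots,S_k)$ of the coordinates into $k$ nonempty groups gives a simpler model in which the groups evolve independently. Its *distance to factorizability* is
$$L(\mathbf S):=D\big(P\,\big\|\otimes_{a=1}^kP^{(S_a)}\big),$$
and we write $\mathrm{OPT}_k:=\min_{\mathbf S}L(\mathbf S)$. Formal definitions are in Section 2.

Can one efficiently find a partition that loses almost as little information as the best one? Can this be done for correlated targets, such as those of Markov chain Monte Carlo, when $d$ is too large to tabulate $\pi$? Lai and Choi [16] pose the partition problem, building on [7], and identify high dimension as a limitation of their approach. The same quantity is known as stochastic interaction [2], and its minimizer is called the minimum information partition [15].

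For product $\pi$, the problem is a submodular partition problem. It can then be solved exactly for $k=2$ [19], and recent work reaches $k=5$ [17]. Submodularity is stated for general $\pi$ in [16, Theorem 2.3], but it fails in that generality (Example 2.2). Kitazono, Kanai and Oizumi [15] noted this failure and found experimentally that submodular minimization often performs well regardless. General methods for approximately submodular minimization, such as [9], lose a factor that depends on the departure from submodularity. We know of no earlier approximation scheme for correlated targets, even when $k=2$.

The paper makes the following contributions. Here $C$ is the constant in the block factorization of entropy, which is bounded independently of $d$ for a wide range of high-temperature spin systems.

- **An approximation scheme for the closest factorization.** We find a partition with $L(\mathbf S)\le(1+\epsilon)\mathrm{OPT}_k$ using $d^{O((Ck/\epsilon)^7)}$ steps and entropy evaluations. This holds for lazy single-site chains when $\pi$ satisfies block factorization, and for arbitrary chains when the edge measure does (Theorem 4.1). Transition probabilities may depend on all coordinates. Single-site chains in continuous time are also covered.

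- **Polynomial running time in the dimension.** The entropy evaluations can be replaced by sampling, so the state space is never enumerated (Theorem 4.3).

- **A partition algorithm beyond submodularity.** Both results follow from an approximation scheme for costs of the form $\sum_a\sum_{i\in S_a}g_i(S_a^c)$, where the $g_i$ are only weakly submodular (Theorem 3.1). A simpler version has ratio $O(Ck)$ and runs in time $d^{O(1)}$ for all $C$ and $k$.

- **Hardness outside the hypotheses.** The ratio of the simpler algorithm has essentially optimal dependence on $C$. For chains that move many coordinates at once, block factorization of $\pi$ alone does not give an approximation scheme unless $\mathrm P=\mathrm{NP}$ (Section 5).

**Relation to contraction algorithms.** Our algorithm builds on random contraction [14]. Approximation schemes based on contraction are known for hedge cuts [11, 6] and certain polymatroids [5]. Like these, we stop when a partition that isolates a few vertices is already good enough. Our costs have no representation by edges, and contraction alone need not make progress. We therefore combine it with guessing the labels of a small sample, an idea from [1]. The new step is Lemma 3.3. It shows that when contraction stalls, a sample of constant size either classifies a constant fraction of the vertices without error or exposes a constant fraction of the optimal cost.

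Section 2 collects definitions and reduces the objective to a sum of monotone set functions. Section 3 presents and analyzes the algorithms. Section 4 applies them to Markov chains, and Section 5 proves the hardness results.

## 2 Preliminaries

### 2.1 Information theory of multivariate Markov chains

Write $[n]=\{1,\dots,n\}$, $V=[d]$ and $\mathcal X=\mathcal X^{(1)}\times\dots\times\mathcal X^{(d)}$. Throughout, $\pi$ is positive and $\pi P=\pi$. Let $(X,Y)$ have the **edge measure** $(\pi\boxtimes P)(x,y)=\pi(x)P(x,y)$ as its law. We write $X^S=(X^i)_{i\in S}$ and $X^{-S}=X^{V\setminus S}$.

The **keep-$S$-in** matrix $P^{(S)}$ is the conditional law of $Y^S$ given $X^S$. Its entropy rate is $H(P^{(S)})=H(Y^S\mid X^S)$. With $D(P\|Q)=\sum_{x,y}\pi(x)P(x,y)\ln\frac{P(x,y)}{Q(x,y)}$, we have
$$L(\mathbf S)=\sum_{a=1}^kH(Y^{S_a}\mid X^{S_a})-H(Y\mid X).$$

For $i\in S\subseteq V$ and $T\subseteq V$, define
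$$h_i(S):=H\big(Y^i\mid X^S,Y^{S\cap[i-1]}\big),\qquad g_i(T):=h_i\big((V\setminus T)\cup\{i\}\big)-h_i(V).\tag{1}$$
Thus $g_i(T)$ is the cost, in predicting coordinate $i$, of not seeing the other coordinates in $T$.

**Lemma 2.1 (Decomposition of the loss).** *Each $g_i$ is non-decreasing with $g_i(\emptyset)=0$, and*
$$L(\mathbf S)=\sum_{a=1}^k\sum_{i\in S_a}g_i(V\setminus S_a).\tag{2}$$

*Proof.* Conditioning reduces entropy, and the chain rule gives $H(Y^S\mid X^S)=\sum_{i\in S}h_i(S)$. ∎

**Example 2.2 (Failure of submodularity).** Let $X^2,X^3$ be fair bits with any nonzero correlation. Let $X^1$ and $\xi$ be further independent fair bits, and put $Y=(X^1\oplus\xi X^2,X^2,X^3)$. The function $f(S)=H(P^{(S)})$ vanishes when $1\notin S$, and
$$f(\{1,2\})=f(V),\qquad f(\{1,3\})=H(\xi X^2\mid X^3)<H(\xi X^2)=f(\{1\}).$$
Hence both $f$ and $S\mapsto D(P\|P^{(S)}\otimes P^{(V\setminus S)})$ violate submodularity at the pair $\{1,2\},\{1,3\}$. Mixing in a small amount of lazy Glauber dynamics makes the chain ergodic and preserves the violation.

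### 2.2 Weakly submodular functions

Let $C\ge1$. We call $g:2^V\to\mathbb R$ **$C$-weakly submodular** if it is non-decreasing, $g(\emptyset)=0$, and
$$g(U\cup B_1\cup\dots\cup B_r)-g(U)\le C\sum_{j=1}^r\big(g(U\cup B_j)-g(U)\big)\tag{3}$$
for all $U$ and all pairwise disjoint $B_1,\dots,B_r$. This is a block version of the submodularity ratio of Das and Kempe [8], who take the $B_j$ to be singletons. The property is preserved by sums. It also implies
$$g(U\cup B)\le C\big(g(U)+g(B)\big)\quad\text{for all }U,B.\tag{4}$$

### 2.3 Block factorization of entropy

Let $X$ have a positive law $\mu$ on a finite product space. For a function $f\ge0$ of $X$ and a set $T$ of coordinates, put
$$\mathrm{Ent}_Tf:=\mathbb E\Big[f\ln\frac{f}{\mathbb E[f\mid X^{-T}]}\Big].$$
We say that $\mu$ satisfies **block factorization** $\mathrm{BF}(C)$ if
$$\mathrm{Ent}_{B_1\cup\dots\cup B_r}f\le C\sum_{j=1}^r\mathrm{Ent}_{B_j}f$$
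for all $f\ge0$ and all pairwise disjoint $B_j$. This is the special case, for disjoint blocks, of the inequality introduced in [4]. We recall two sufficient conditions.

**Theorem 2.3 (Theorem 2.2 of [3]; Theorem 1.1 of [12]).**

1. *Let $\mu(x)\propto\exp(\frac12\langle x,Jx\rangle+\langle h,x\rangle)$ on $\{\pm1\}^n$, where $J$ is symmetric and $\beta:=\lambda_{\max}(J)-\lambda_{\min}(J)<1$. Then $\mu$ satisfies $\mathrm{BF}(1/(1-\beta))$.*
2. *Let $\mu$ be a positive pairwise Gibbs measure. Suppose that, under every pinning, it is $\eta$-spectrally independent and its one-site marginals are at least $b$. Then $\mu$ satisfies $\mathrm{BF}(C)$ with $C$ depending only on $b$ and $\eta$.*

To obtain this form, apply the cited results conditionally on the coordinates outside $\bigcup_jB_j$ and average. For instance, the Curie–Weiss model in the experiments of [16] has $J_{ij}=2^{-|i-j|}/5$, with spectrum in $[1/15,3/5]$. It satisfies $\mathrm{BF}(15/7)$ in every dimension.

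The next lemma links block factorization to weak submodularity.

**Lemma 2.4.** *Suppose that $\mu$ satisfies $\mathrm{BF}(C)$. Then so does every marginal of $\mu$. Moreover, for every $f\ge0$ and every finite-valued $Z$ jointly distributed with $X$, the maps $T\mapsto\mathrm{Ent}_Tf$ and $T\mapsto I(Z;X^T\mid X^{-T})$ are $C$-weakly submodular.*

*Proof.* Put $\bar f=\mathbb E[f\mid X^{-U}]$. Then
$$\mathrm{Ent}_{U\cup T}f-\mathrm{Ent}_Uf=\mathrm{Ent}_{U\cup T}\bar f\ge0,$$
which gives monotonicity. Apply $\mathrm{BF}(C)$ to $\bar f$ and the blocks $U,B_1\setminus U,\dots,B_r\setminus U$. Since $\mathrm{Ent}_U\bar f=0$, monotonicity yields
$$\mathrm{Ent}_{U\cup B_1\cup\dots\cup B_r}\bar f\le C\sum_j\mathrm{Ent}_{U\cup B_j}\bar f.$$
This is (3). It is also $\mathrm{BF}(C)$ for the law of $X^{-U}$. Finally, $I(Z;X^T\mid X^{-T})=\sum_z\mathrm{Ent}_Tf_z$ with $f_z=\mathbb P(Z=z\mid X)$. ∎

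## 3 Contraction algorithms for partitions with weakly submodular costs

In this section $g_1,\dots,g_d$ are arbitrary $C$-weakly submodular functions on $V$, given by a value oracle. The cost $L$ is defined by (2), and $2\le k\le d$.

**Theorem 3.1 (Approximation guarantees).** *There are randomized algorithms that, with probability at least $9/10$, find a partition into $k$ nonempty sets whose cost is*

1. *at most $4Ck\cdot\mathrm{OPT}_k$, in time $d^{O(1)}$;*
2. *at most $(1+\epsilon)\mathrm{OPT}_k$, in time $d^{O((Ck/\epsilon)^7)}$, for any given $\epsilon\in(0,1]$.*

*The implied constants are absolute.*

Both algorithms maintain a partition $\mathcal Q$ of $V$ into *clusters*, which are initially singletons. Let $n=|\mathcal Q|$, and let $Q_i$ be the cluster containing $i$. A $k$-partition is **simple** if $k-1$ of its parts are clusters.

For the analysis, fix an optimal partition $\mathbf S^*$ and a number $\lambda\ge\mathrm{OPT}_k$. Choose numbers $\theta_i$ with
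$$\theta_i\ge g_i(V\setminus S_a^*)\quad\text{for }i\in S_a^*,\qquad\sum_i\theta_i=\lambda.$$
The algorithms do not know these numbers. We call $\mathcal Q$ **compatible** if every cluster lies in a part of $\mathbf S^*$. The **excess** of $i$ and the total excess are
$$e_i:=\sum_{B\in\mathcal Q\setminus\{Q_i\}}\big(g_i(B)-\theta_i\big)_+,\qquad\mathcal E:=\sum_ie_i.$$

### 3.1 Threshold contraction

Let $M_i=\max_{B\in\mathcal Q\setminus\{Q_i\}}g_i(B)$ and $M=\sum_iM_i$. When $M>0$, the following move is available.

> **Contraction move.** Draw $i$ with probability $M_i/M$, and draw $\tau$ uniformly from $[0,M_i)$. Merge $Q_i$ with all clusters $B$ that satisfy $g_i(B)>\tau$.

This move always reduces the number of clusters.

**Lemma 3.2.** *Suppose that $\mathcal Q$ is compatible and $M>0$. Let a contraction move produce $\mathcal Q'$ with $n'$ clusters. Then, for every $\alpha>0$,*
$$M\cdot\mathbb E\big[(n/n')^\alpha\,\mathbf 1\{\mathcal Q'\text{ compatible}\}\big]\ge M-\lambda+\alpha\mathcal E/n.$$

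*Proof.* A cluster $B$ outside the optimal part containing $i$ has $g_i(B)\le\theta_i$. Hence $\mathcal Q'$ is compatible whenever $\tau\ge\theta_i$. The intervals $[\theta_i,M_i)$ have total length at least $M-\lambda$.

Let $N_i(\tau)$ count the clusters $B\ne Q_i$ with $g_i(B)>\tau$. Then $n'=n-N_i(\tau)$, so $(n/n')^\alpha\ge1+\alpha N_i(\tau)/n$. Integrate over these intervals and use $\int_{\theta_i}^\infty N_i(\tau)\,d\tau=e_i$. ∎

*Proof of Theorem 3.1(1).* Take $\lambda=\mathrm{OPT}_k$ in the analysis. Perform contraction moves while $n>k$ and $M>0$. At every state with $n\ge k$, record the simple partition that isolates the $k-1$ clusters with the smallest values of
$$\deg(B):=\sum_{i\in B}g_i(V\setminus B)+C\sum_{i\notin B}g_i(B).$$
By (3), its cost is at most the sum of these $k-1$ degrees. Also by (3),
$$\sum_B\deg(B)\le2C\sum_i\sum_{B\ne Q_i}g_i(B)\le2C(\lambda n+\mathcal E).$$
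So the recorded cost is at most $4Ck\lambda$ whenever $\mathcal E\le\lambda n$.

While $\mathcal E>\lambda n$, Lemma 3.2 with $\alpha=1$ shows that $n^{-1}\mathbf 1\{\mathcal Q\text{ compatible}\}$ is a submartingale. A compatible state with $n=k$ or $M=0$ has $\mathcal E=0$. Hence a compatible state with $\mathcal E\le\lambda n$ is reached with probability at least $1/d$. Repeat $O(d)$ times and return the best recorded partition. ∎

### 3.2 The anchored contraction algorithm

To reach the ratio $1+\epsilon$, we must also make progress when the excess is small. We maintain *anchor sets* $\mathbf A=(A_1,\dots,A_k)$, which record guesses about $\mathbf S^*$. The state $(\mathcal Q,\mathbf A)$ is compatible if $\mathcal Q$ is compatible and $A_a\subseteq S_a^*$ for all $a$.

Put $A_{-a}=\bigcup_{b\ne a}A_b$ and define
$$\phi(\mathbf A):=\sum_i\min_{a\in[k]}g_i(A_{-a}).$$
Every term of $\phi$ is non-decreasing in $\mathbf A$, and $0\le\phi\le\lambda$ at compatible states. Intuitively, $\phi$ is a part of the cost that the guesses have already made unavoidable. Let $\Delta_{B,b}\phi$ be the increase of $\phi$ when $B$ is added to $A_b$, and set
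$$\rho:=\frac{\epsilon}{100Ck},\qquad t:=\lceil4\rho^{-3}\rceil.$$

> **Anchor move.**
>
> 1. Draw a label $a\in[k]$ and $t$ clusters, all uniformly and independently. Add these clusters to $A_a$.
> 2. Compute $\mathcal D:=\{B\in\mathcal Q:\ \Delta_{B,b}\phi\ge\rho^4\lambda\text{ for all }b\ne a\}$.
> 3. With probability $1/2$, merge all clusters of $\mathcal D$. Otherwise add a uniformly random cluster to a uniformly random anchor set.

> **Algorithm 1: Anchored contraction**
>
> **Require:** $g_1,\dots,g_d$, $C$, $k$, $\epsilon$ and a number $\lambda>0$.
>
> Start with singleton clusters and empty anchor sets. Repeat the following at most $d+\lceil\rho^{-4}\rceil$ times.
>
> 1. If $n\le k\rho^{-2}$, output the best $k$-partition into unions of clusters, if there is one, and stop.
> 2. If some simple partition has cost at most $(1+\epsilon)\lambda$, output it and stop.
> 3. With probability $M/(M+\lambda)$ make a contraction move. Otherwise make an anchor move.

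The following lemma is the central step of the analysis.

**Lemma 3.3 (Small excess makes many clusters classifiable).** *Suppose that the state is compatible, $n>k\rho^{-2}$, $\mathcal E\le\rho^4\lambda n$, and every simple partition costs more than $(1+\epsilon)\lambda$. Then, with probability at least $k^{-t-1}/2$, the state after step 1 of an anchor move is compatible and $|\mathcal D|\ge\rho^2n$.*

*Proof.* Let $S_a^*$ be a part containing the most clusters. Let $\mathcal R$ be the set of these clusters, so that $m:=|\mathcal R|\ge n/k>\rho^{-2}$.

*Step 1: comparison with a random simple partition.* Isolate $k-1$ distinct clusters chosen uniformly from $\mathcal R$. Let $z_i$ be the expected contribution of $i$ to the cost (2) of this simple partition. By hypothesis,
$$\sum_iz_i>(1+\epsilon)\lambda.\tag{5}$$
For $i\notin S_a^*$, monotonicity gives $z_i\le\theta_i$.

Now fix $i\in S_a^*$ and any $U\subseteq V$. Write
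$$r(B)=g_i(U\cup B)-g_i(U),\qquad\bar r=\frac1m\sum_{B\in\mathcal R\setminus\{Q_i\}}r(B).$$
If $Q_i$ is not chosen, (3) bounds the contribution of $i$ by $g_i(U)+C\sum_{B\text{ chosen}}r(B)$. If $Q_i$ is chosen, the contribution is
$$g_i(V\setminus Q_i)\le g_i(U)+Cm\bar r+C\,r(V\setminus S_a^*),$$
and $r(V\setminus S_a^*)\le C(g_i(U)+\theta_i)$ by (4). Each cluster is chosen with probability at most $k/m$, and $C^2k/m\le10^{-4}\epsilon$. Therefore
$$z_i\le g_i(U)+2Ck\,\bar r+10^{-4}\epsilon\,\big(g_i(U)+\theta_i\big).\tag{6}$$

*Step 2: useful coordinates.* For $U=\emptyset$ we have $\bar r\le\theta_i+e_i/m$. So (6) gives
$$z_i\le3Ck(\theta_i+e_i/m)\qquad(i\in S_a^*).$$
Call $i\in S_a^*$ *useful* if
$$z_i>(1+\epsilon/2)\theta_i\quad\text{and}\quad e_i\le\rho^2m\theta_i.$$
A useful $i$ has $z_i\le6Ck\theta_i$, and in particular $\theta_i>0$.

The indices $i\in S_a^*$ with $e_i>\rho^2m\theta_i$ contribute at most
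$$6Ck\rho^{-2}\mathcal E/m\le6Ck^2\rho^2\lambda\le\epsilon\lambda/4$$
to the sum in (5). Every other index that is not useful has $z_i\le(1+\epsilon/2)\theta_i$. It follows that
$$\sum_{i\text{ useful}}\theta_i\ge\frac{\epsilon\lambda}{24Ck}\ge4\rho\lambda.\tag{7}$$

*Step 3: useful coordinates respond to many clusters.* We claim the following.

> $(\ast)$ If $i$ is useful and $g_i(U)\le(1+\rho)\theta_i$, then at least $2\rho^2n$ clusters $B\in\mathcal R$ satisfy $g_i(U\cup B)\ge g_i(U)+\rho\theta_i$.

Since $\rho\le\epsilon/200$, inequality (6) gives $2Ck\bar r\ge0.48\,\epsilon\theta_i$, that is, $\bar r\ge24\rho\theta_i$. On the other hand, (4) gives
$$r(B)\le3C\theta_i+C\big(g_i(B)-\theta_i\big)_+.$$
If $N$ clusters of $\mathcal R$ have $r(B)\ge\rho\theta_i$, then
$$\bar r\le\rho\theta_i+\frac{3C\theta_iN}{m}+\frac{Ce_i}{m}\le2\rho\theta_i+\frac{3C\theta_iN}{m}.$$
Hence $N\ge7\rho m/C\ge7\rho n/(Ck)\ge2\rho^2n$, which proves $(\ast)$.

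*Step 4: the sample.* With probability at least $k^{-t-1}$, the anchor move draws the label $a$ and draws all $t$ clusters from $\mathcal R$. Condition on this event. The state remains compatible, and the draws are independent and uniform on $\mathcal R$.

Fix a useful $i$. As long as $g_i(A_a)\le(1+\rho)\theta_i$, claim $(\ast)$ shows that each draw raises $g_i(A_a)$ by at least $\rho\theta_i$ with probability at least $2\rho^2$. At most $2/\rho$ such increases are needed to exceed $(1+\rho)\theta_i$. The expected number of draws needed is therefore at most $\rho^{-3}$.

Call a useful $i$ *settled* if $g_i(A_a)>(1+\rho)\theta_i$ after the $t$ draws. By Markov's inequality, each useful $i$ is settled with probability at least $3/4$. A second use of Markov's inequality, together with (7), shows that with probability at least $1/2$,
$$\Theta:=\sum_{i\text{ settled}}\theta_i\ge2\rho\lambda.$$
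Assume that this holds.

*Step 5: counting.* Say that a settled $i$ *supports* $B$ if $g_i(A_{-a}\cup B)\ge g_i(A_{-a})+\rho\theta_i$. Compatibility gives $g_i(A_{-a})\le\theta_i$. So by $(\ast)$, each settled $i$ supports at least $2\rho^2n$ clusters.

Suppose that $i$ supports $B$, and add $B$ to $A_b$ for some $b\ne a$. Before the addition, the $i$-th term of $\phi$ is at most $g_i(A_{-a})$. Since $A_{-c}\supseteq A_a$ for every $c\ne a$, the term afterwards is at least
$$\min\{g_i(A_{-a}\cup B),\,g_i(A_a)\}\ge g_i(A_{-a})+\rho\theta_i.$$
No term of $\phi$ decreases. Thus $\Delta_{B,b}\phi\ge\rho\,w(B)$, where $w(B)$ is the sum of $\theta_i$ over the supporters of $B$.

We have $w(B)\le\Theta$ and $\sum_Bw(B)\ge2\rho^2n\Theta$. Hence at least $\rho^2n$ clusters have $w(B)\ge\rho^2\Theta$. Each of them satisfies $\Delta_{B,b}\phi\ge\rho^3\Theta\ge\rho^4\lambda$ for all $b\ne a$, and so belongs to $\mathcal D$. ∎

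We now combine the two moves in one potential.

*Proof of Theorem 3.1(2).* Run Algorithm 1 with $\lambda\ge\mathrm{OPT}_k$. Call a move *productive* if it leaves the state compatible and either decreases $n$ or increases $\phi$ by at least $\rho^4\lambda$. A run cannot begin with more than $d-k+\rho^{-4}$ productive moves. So a run with only productive moves stops at step 1 or 2, and its output costs at most $(1+\epsilon)\lambda$.

Set
$$q=k^{-t-1}/4,\qquad K=2kd/q,\qquad\alpha=\max\{2\rho^{-4},\,2\rho^{-2}\ln(2/q)\},$$
and define
$$\Psi:=n^{-\alpha}K^{(\phi-\lambda)/(\rho^4\lambda)}.$$
We set $\Psi=0$ from the first unproductive move onwards, and freeze $\Psi$ when the run stops. Then $0\le\Psi\le1$. We show that $\Psi$ is a submartingale.

Consider a state with $\Psi>0$ at which the algorithm does not stop. Suppose first that $\mathcal E\le\rho^4\lambda n$ and that an anchor move is made. The event of Lemma 3.3 has probability at least $2q$. On this event, with $a$ the drawn label, there are two cases.

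- *Every cluster of $\mathcal D$ lies in $S_a^*$.* With probability $1/2$ these clusters are merged. The state stays compatible and has at most $n-\rho^2n+1\le(1-\rho^2/2)n$ clusters. Hence $\Psi$ grows by a factor of at least $e^{\alpha\rho^2/2}\ge2/q$.
- *Some $B\in\mathcal D$ lies in $S_b^*$ with $b\ne a$.* With probability at least $1/(2kd)$, this cluster is added to $A_b$. The state stays compatible and $\phi$ rises by at least $\rho^4\lambda$. Hence $\Psi$ grows by a factor of at least $K$.

In both cases the conditional expected factor is at least $1/q$. So when $\mathcal E\le\rho^4\lambda n$, an anchor move multiplies $\Psi$ by at least $2$ in expectation.

Together with Lemma 3.2, this shows that for every value of $\mathcal E$ the next value $\Psi'$ satisfies
$$\frac{\mathbb E\Psi'}{\Psi}\ge\frac{M-\lambda+\alpha\mathcal E/n+2\lambda\,\mathbf 1\{\mathcal E\le\rho^4\lambda n\}}{M+\lambda}\ge1.$$
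The last step uses $\alpha\rho^4\ge2$.

A run therefore succeeds with probability at least the initial value of $\Psi$, which is $d^{-\alpha}K^{-\rho^{-4}}$. Since $\alpha=O(\rho^{-6})$ and $K\le d^{O(\rho^{-3})}$, this probability is $d^{-O(\rho^{-7})}$. One run, including the exhaustive searches in steps 1 and 2, takes time $d^{O(\rho^{-3})}$.

It remains to choose $\lambda$. Part (1), amplified by repetition, gives a partition of cost $\Lambda\in[\mathrm{OPT}_k,4Ck\,\mathrm{OPT}_k]$. If $\Lambda=0$, we are done. Otherwise one of the values
$$\Lambda(1+\epsilon)^{-j},\qquad0\le j\le\log_{1+\epsilon}(4Ck),$$
lies in $[\mathrm{OPT}_k,(1+\epsilon)\mathrm{OPT}_k]$. Run Algorithm 1 $d^{O(\rho^{-7})}$ times for each value and keep the best output. This gives the ratio $(1+\epsilon)^2$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

## 4 Minimization of the distance to factorizability $D(P\|\otimes_{a=1}^kP^{(S_a)})$

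### 4.1 The approximation scheme

A chain is **single-site** if each step changes at most one coordinate. It is **lazy** if $P(x,x)\ge1/2$ for all $x$. Reversibility is not assumed.

**Theorem 4.1 (Near-optimal factorization).** *Suppose that one of the following holds:*

- *(a) $P$ is lazy and single-site, and $\pi$ satisfies $\mathrm{BF}(C)$;*
- *(b) $\pi\boxtimes P$ is positive and satisfies $\mathrm{BF}(C)$ as a law on $2d$ coordinates.*

*Let $2\le k\le d$ and $\epsilon\in(0,1]$. A randomized algorithm using $d^{O((Ck/\epsilon)^7)}$ steps and evaluations of the entropies $h_i(S)$ finds, with probability at least $9/10$, a partition with*
$$D\big(P\,\big\|\otimes_{a=1}^kP^{(S_a)}\big)\le(1+\epsilon)\,\mathrm{OPT}_k.$$
*The ratio $64Ck$ is attained with $d^{O(1)}$ steps and evaluations.*

Case (a) includes the lazy single-site Gibbs and Metropolis samplers of all targets in Theorem 2.3. An example of (b) is the parallel heat-bath chain $P(x,y)\propto\exp\langle y,Ax+h\rangle$ on $\{\pm1\}^d$, with $A$ symmetric and $\|A\|<1/2$. Its edge measure is proportional to $\exp(\langle y,Ax\rangle+\langle h,x+y\rangle)$, so Theorem 2.3 applies with $\beta=2\|A\|$.

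Theorem 4.1 follows from Lemma 2.1, Theorem 3.1 and the next lemma.

**Lemma 4.2.** *The functions $g_i$ in (1) are $16C$-weakly submodular in case (a), and $C$-weakly submodular in case (b).*

*Proof.* Since $g_i$ ignores the element $i$, we consider only sets that do not contain it. Let $W=(X,Y^{[i-1]})$, and let $W^T$ collect the entries of $W$ whose coordinate index lies in $T$. Then
$$g_i(T)=I(Y^i;W^T\mid W^{-T}).$$
In case (b), the law of $W$ is a marginal of the edge measure, and Lemma 2.4 gives the claim.

In case (a), the map $T\mapsto g_i(U\cup T)-g_i(U)$ on subsets of $V\setminus U$ is the function (1) of the chain $P^{(V\setminus U)}$. That chain is lazy and single-site, and its stationary law satisfies $\mathrm{BF}(C)$ by Lemma 2.4. It therefore suffices to prove (3) for $U=\emptyset$.

Let $p_j(x)$ be the probability that coordinate $j$ moves from the state $x$. Put
$$s=1-\sum_{j<i}p_j\in[\tfrac12,1],\qquad b_T=\sum_{j\in T,\,j<i}p_j\le\tfrac12.$$
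Let $Q_x$ be the law of $Y^i$ given that $X=x$ and that no $j<i$ moves. Laziness gives $q(x):=1-Q_x(x^i)=p_i(x)/s(x)\le1/2$.

The quantity $g_i(T)$ is the least expected divergence of the law of $Y^i$ given $W$ from a law that depends only on $W^{-T}$. If some $j<i$ moves, then $Y^i=X^i$. When $j\notin T$, this event is visible from $W^{-T}$ and costs nothing. In all other cases $W^{-T}$ is determined by $X^{-T}$. Hence
$$g_i(T)=\min_R\ \mathbb E\Big[s\,\mathrm{KL}(Q_X\|R_X)+b_T\ln\frac1{1-r}\Big],\tag{8}$$
where $R_x$ ranges over laws on $\mathcal X^{(i)}$ that depend only on $x^{-T}$, and $r(x)=1-R_x(x^i)$.

We compare (8) with
$$u(T):=\min_R\mathbb E\,\mathrm{KL}(Q_X\|R_X),\qquad v(T):=\mathbb E[b_Tq].$$
The function $v$ is modular and non-negative. The function $u$ is $C$-weakly submodular by Lemma 2.4, because $u(T)=I(Z;X^T\mid X^{-T})$ for $Z\sim Q_X$.

Abbreviate $\mathrm{KL}=\mathrm{KL}(Q_X\|R_X)$. The Hellinger bound $(\sqrt q-\sqrt r)^2\le\mathrm{KL}$ gives
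$$q\le2r+2\,\mathrm{KL},\qquad r\le2q+2\,\mathrm{KL}.$$
For the minimizer $R$ of (8), the first inequality yields
$$u(T)+v(T)\le2\,\mathbb E\,\mathrm{KL}+2\,\mathbb E[b_Tr]\le4g_i(T).$$
The minimizer for $u$ is $R=\mathbb E[Q_X\mid X^{-T}]$. It has $r\le1/2$, so $\ln\frac1{1-r}\le2r$. The second inequality then yields
$$g_i(T)\le u(T)+2\,\mathbb E[b_Tr]\le3u(T)+4v(T).$$
Consequently, for disjoint $B_j$,
$$g_i\Big(\bigcup_jB_j\Big)\le4(u+v)\Big(\bigcup_jB_j\Big)\le4C\sum_j(u+v)(B_j)\le16C\sum_jg_i(B_j).\qquad∎$$

### 4.2 Replacing entropy evaluations by sampling

An exact entropy evaluation may involve exponentially many states. Block factorization also removes this obstacle. Let $\mu=\pi$ in case (a) and $\mu=\pi\boxtimes P$ in case (b). Let $\kappa=\max_i|\mathcal X^{(i)}|$, and let $\mu_*>0$ be a known lower bound on the masses of $\mu$.

**Theorem 4.3 (Polynomial time in the dimension).** *In the setting of Theorem 4.1, suppose that we can simulate a step of $P$ and evaluate $\mu$ up to normalization. For every $\zeta>0$, a partition with*
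$$L(\mathbf S)\le(1+\epsilon)\mathrm{OPT}_k+\zeta$$
*can be found with probability at least $4/5$, without entropy evaluations, in time*
$$d^{O((Ck/\epsilon)^7)}\,\mathrm{poly}\big(\kappa,1/\zeta,\ln(1/\mu_*)\big).$$

*Proof.* Apply $\mathrm{BF}(C)$ with singleton blocks to functions supported on one pinning. It shows that the Glauber dynamics of every pinning of $\mu$ contracts relative entropy by a factor $1-1/(2Cd)$ per step; see [3, Section 2.3]. By Pinsker's inequality, every such conditional law can be sampled to total variation error $\eta$ in time $\mathrm{poly}(C,d,\kappa,\ln(1/\eta),\ln(1/\mu_*))$.

In case (b), $h_i(S)$ is an average of entropies of conditional laws on at most $\kappa$ points. In case (a), write
$$h_i(S)=H(Y^{S\cap[i]}\mid X^S)-H(Y^{S\cap[i-1]}\mid X^S).$$
Here each conditional law has at most $\kappa d$ points, because the chain is single-site. In both cases we can sample the conditioning variables and then sample the conditional law. Averaging empirical entropies therefore estimates $g_i(T)$ within any $\xi>0$, in time polynomial in $1/\xi$ and the parameters above.

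Let $\hat g_i(T)$ be the median of $O(d)$ such estimates, with $\hat g_i(\emptyset)=0$. With probability at least $9/10$, all $d2^d$ values are accurate within $\xi$. We compute only the requested values and store them.

Put $\tilde g_i(T)=\hat g_i(T)+4\xi|T|$. For $U\subseteq U'$, we have
$$2\xi|U'\setminus U|\le\big(\tilde g_i(U')-\tilde g_i(U)\big)-\big(g_i(U')-g_i(U)\big)\le6\xi|U'\setminus U|.$$
Together with Lemma 4.2, this shows that $\tilde g_i$ is $48C$-weakly submodular. The associated cost satisfies $L\le\tilde L\le L+6\xi d^2$. Apply Theorem 3.1 to the $\tilde g_i$ with $\xi=\zeta/(12d^2)$. ∎

### 4.3 Single-site chains in continuous time

For a single-site chain, let $p_{i,z}(x)$ be the probability of changing coordinate $i$ to $z$, with $p_{i,z}(x)=0$ if $x^i=z$. Let $p_S=\sum_{i\in S}\sum_zp_{i,z}$.

**Lemma 4.4.** *Every partition satisfies*
$$0\le L(\mathbf S)-\sum_a\sum_{i\in S_a}\sum_z\mathrm{Ent}_{V\setminus S_a}p_{i,z}\le\max_xp_V(x)^2.$$

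*Proof.* Let $\psi(u)=u+(1-u)\ln(1-u)$. With bars denoting conditional expectation given $X^S$,
$$H(Y^S\mid X^S)=\mathbb E\Big[-\sum_{i\in S}\sum_z\bar p_{i,z}\ln\bar p_{i,z}+\bar p_S-\psi(\bar p_S)\Big].$$
So the difference in the statement equals
$$\mathbb E\psi(p_V)-\sum_a\mathbb E\psi\big(\mathbb E[p_{S_a}\mid X^{S_a}]\big).$$
On $[0,1]$, the function $\psi$ is convex and $0\le\psi(u)\le u^2$. In particular it is superadditive. Both bounds follow, the lower one by Jensen's inequality. ∎

Now let $\mathcal L$ be a $\pi$-stationary generator with single-site rates $c_{i,z}(x)$. Its loss per unit time is the limit, as $h\downarrow0$, of $h^{-1}$ times the loss of $I+h\mathcal L$. By Lemma 4.4, this limit has the form (2) with $g_i(T)=\sum_z\mathrm{Ent}_Tc_{i,z}$. Lemma 2.4 and Theorem 3.1 give the following.

**Corollary 4.5.** *If $\pi$ satisfies $\mathrm{BF}(C)$, then both guarantees of Theorem 3.1 hold for the loss per unit time of every $\pi$-stationary single-site generator, given evaluations of these $g_i$.*

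## 5 Hardness of minimizing the distance to factorizability

In this section $k=2$, and chains are specified by formulas for their transition probabilities.

### 5.1 Unbounded factorization constant

The critical Curie–Weiss measure on $n$ spins is proportional to $\exp\big((\sum_jx^j)^2/(2n)\big)$. By [3, Corollary 2.4 and Theorem 2.9], any product of such measures and uniform spins satisfies $\mathrm{BF}(C)$ with $C=O(\sqrt d)$. For lazy single-site chains with these targets, the ratio $O(C)$ of the simpler algorithm is thus $O(\sqrt d)$. By the sampling argument of Theorem 4.3, it is attained in polynomial time up to an inverse-polynomial additive error.

We show that this exponent is optimal. Using the phase of a spin gadget to store a bit is an idea familiar from [20].

**Theorem 5.1.** *For every $\gamma\in(0,1/2)$, it is NP-hard to approximate $\mathrm{OPT}_2$ within a factor $d^{1/2-\gamma}$, even with additive error $d^{-4}$. This holds for ergodic, reversible, lazy single-site chains on $\{\pm1\}^d$ whose stationary law is a product of critical Curie–Weiss measures and uniform spins.*

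*Proof.* We reduce from 2-colourability of 3-uniform hypergraphs [18]. Let the hyperedges be $E_1,\dots,E_m$, with no isolated vertex. Add two new vertices $s,t$, and put $E_0=\{s,t\}$. Let $N$ be large.

*Construction.* Each vertex $u$ receives a group $G_u$ of spins. For each $0\le j\le m$, take an independent critical Curie–Weiss block of $|E_j|N$ spins. Give $N$ of these spins to each $u\in E_j$, and call their sum $\Sigma_{j,u}$. Fix some $v_j\in E_j$.

We add independent uniform spins called *probes*. A probe *reading block $j$* flips at rate $2+\tanh(N^{-3/4}\Sigma_{j,v_j})$.

- Each of $G_s$ and $G_t$ receives one probe reading block $j$, for every $j\ge1$.
- Every other group receives one probe reading block $0$.
- Every group also receives one *parity probe*. Its flip rate is $2$ plus the product of the other spins in the group.

The Curie–Weiss spins flip at $d^{-2}$ times their Metropolis acceptance probabilities. Let $\mathcal L$ be this generator and let $P=I+d^{-3}\mathcal L$. No probe rate depends on the probe's own spin, so $P$ is reversible. It is also lazy and ergodic, and $d=\Theta(mN)$.

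Let $c_i\in[1,3]$ be the rate of probe $i$, and let $S(i)$ be the side containing it. Since $c_i$ takes values in $[1,3]$, its conditional entropy and conditional variance agree up to absolute constant factors. Lemma 4.4 therefore shows that, up to such factors and an additive $O(1/d)$, the quantity $d^3L(\mathbf S)$ equals
$$\sum_{\text{probes }i}\mathbb E\,\mathrm{Var}\big(c_i\mid X^{S(i)}\big).\tag{9}$$
Exchangeability within a block gives
$$\mathbb E(\Sigma_{j,u}-\Sigma_{j,v})^2\le4N\qquad(u,v\in E_j).\tag{10}$$

*Colourable case.* Assign the groups according to a proper colouring, with $G_s$ and $G_t$ on opposite sides. Parity probes contribute nothing to (9). Each side holds a share of every block, so by (10) each reading probe contributes at most $4N^{-1/2}$. Hence $d^3\,\mathrm{OPT}_2=O(m/\sqrt N)$.

*Non-colourable case.* Consider any bipartition. Suppose that it splits a group. Then the parity probe of that group is separated from some spin of the group. Given all other spins, this spin takes each value with probability at least $1/(1+e^2)$. So (9) is bounded below by a positive constant.

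Suppose instead that no group is split. If $G_s$ and $G_t$ lie on the same side, the other side contains a probe reading block $0$. If they lie on different sides, some $E_j$ with $j\ge1$ lies on one side. In both cases some probe is separated from the whole block $j$ that it reads. By independence of the blocks, it contributes $\mathrm{Var}\tanh(N^{-3/4}\Sigma_{j,v_j})$.

The total magnetization of a block, divided by $(|E_j|N)^{3/4}$, converges in law to the density proportional to $e^{-x^4/12}$ [10]. By (10), $N^{-3/4}\Sigma_{j,v_j}$ also has a non-degenerate limit. Hence $d^3\,\mathrm{OPT}_2=\Omega(1)$ for large $N$.

The two cases differ by a factor $\Omega(\sqrt N/m)$. Taking $N=m^\ell$ with a large constant $\ell=\ell(\gamma)$ proves the theorem. ∎

### 5.2 Chains that move many coordinates

Condition (a) restricts the moves of $P$, and condition (b) restricts its edge measure. Some restriction of this kind is needed, however weak the dependence in $\pi$.

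**Theorem 5.2.** *For every $C>1$ there is $\epsilon>0$ such that it is NP-hard to approximate $\mathrm{OPT}_2$ within $1+\epsilon$ for reversible chains whose coordinates are bit strings and whose stationary law satisfies $\mathrm{BF}(C)$.*

*Proof.* Let $(V,E)$ be a graph. For each edge $e=uv$, take an independent pair of fair bits $(x_{u,e},x_{v,e})$ with a small fixed mutual information $\iota>0$. Coordinate $v$ consists of the bits $(x_{v,e})_{e\ni v}$ and an independent uniform string $z_v\in\{0,1\}^E$. For small $\iota$, this law satisfies $\mathrm{BF}(C)$ by Theorem 2.3.

Fix an endpoint $u(e)$ of each edge. Let $P$ add the string $(x_{u(e),e})_{e\in E}$ to every $z_v$, modulo $2$. This map is a measure-preserving involution, so $P$ is reversible and $H(Y\mid X)=0$.

For nonempty $S$, we have $H(Y^S\mid X^S)=\sum_eH(x_{u(e),e}\mid X^S)$. Summed over both sides of a bipartition, an uncut edge contributes $\ln2$ and a cut edge contributes $\ln2-\iota$. Thus
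$$L(S,V\setminus S)=|E|\ln2-\iota\,\mathrm{cut}(S).$$
The maximum cut is at least $|E|/2$ and is NP-hard to approximate within some constant factor greater than one [13]. The claim follows. Mixing in an exponentially small probability of resampling from $\pi$ makes the chain ergodic without closing the gap. ∎

**Limitations.** The exponent in Theorem 4.1 is large, and we have not tried to optimize it. We do not know whether the exact optimum can be found in polynomial time when $C>1$ and $k$ are fixed. Chains that exchange particles between sites, such as the Bernoulli–Laplace model, are not covered by condition (a).
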